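# The Price of a Trend in Online Multicalibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing instance-adaptive bounds for binary calibration measure how far the outcome means are from piecewise constant, so they treat a steady trend as a worst-case instance. We determine what a trend actually costs. For marginal calibration it is free: one efficient algorithm has error $\widetilde O(\sqrt T)$ on monotone means and $\widetilde O(\sqrt{JT})$ on means with $J$ monotone pieces. For multicalibration it has a price, even when the groups are irrelevant to the outcome. If $k$ groups are assigned by independent coin flips, the minimax error under a monotone trend is
$$\widetilde\Theta\big(\min\{k^{1/4}\sqrt T,\ T^{3/5}\}\big).$$
The number of groups thus enters polynomially, although it enters only logarithmically in the stationary and worst-case upper bounds. We also determine the rate when $K$ known strata follow separate trends.

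## 1 Introduction

A forecaster is calibrated if the outcomes average to $v$ on the rounds where it predicts $v$ [4]. It is multicalibrated if this also holds within every group of a given family [5]. Over $T$ rounds with a constant outcome mean, both goals can be met with cumulative error $\widetilde O(\sqrt T)$. Against an adversary, multicalibration costs $\widetilde\Theta(T^{2/3})$ [6, 7]. Marginal calibration costs $T^{\gamma^*+o(1)}$, where $0.58008<\gamma^*<0.60791$ [14].

Huang, Morgenstern, Roth and Zhang [1] interpolate between stationary and adversarial instances. Their algorithm refines a dyadic tree of predictions, and its error depends on how well the means are approximated by scores that stay fixed on blocks of time. For example, $J$ stationary blocks give marginal error $\widetilde O(\sqrt{JT})$.

The linear trend $\mu_t=t/T$ has no good approximation of this kind, and on it their bound is the full $T^{2/3}$. A forecaster who knew the whole trend could simply predict its average. An online forecaster, however, must allow for the trend to slow down, jump or stop. This raises a question:

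> *How much calibration error does an unknown monotone trend force, and does the answer change when there are groups?*

Without groups, a trend forces no more error than a constant, up to logarithms. The marginal segmented bound of [1], including its residual term, remains true with "constant" replaced by "monotone".

With groups the answer changes, even if membership is pure noise. One coin-flip group costs nothing, $k$ of them cost a factor $k^{1/4}$, and the cost saturates at $T^{3/5}$. We prove matching lower bounds along this whole curve.

Our algorithm deliberately predicts ahead of the trend and cancels the resulting bias once the trend has passed. It refines its grid only where the trend lingers. With few groups, it also chooses which rounds to spend on cancellation, so that the noise within every group is cancelled too.

### 1.1 Related Work

The closest work is [1], from which we take the refinement tree, the form of the complexity measure, and the division of bins into near and far ones. Liu, Luo and Ratliff [2] obtain marginal bounds in terms of the number of stationary segments and the $\ell_1$ distance to a constant. The multiclass extension [3] adapts to the affine dimension of the means. All three give $\widetilde O(T^{2/3})$ on a linear trend. The best earlier guarantees we know for monotone means are the worst-case ones: $T^{\gamma^*+o(1)}$ without groups and $\widetilde O(T^{2/3})$ with polynomially many. Our contextual model is narrower than that of [1], which allows unknown scores and adversarial contexts. Remark 1 shows that some restriction on contexts is necessary.

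Cancelling old bias is central to work on the worst-case marginal exponent [9–14]. Our bookkeeping comes from that literature. In particular, [12, 13] keep accounts of realized residuals, place reports outside their cells, give corrections priority, and sort cells into residue classes. Noarov [14] also tracks realized errors, with allowances that depend on cell width. The sign-preservation game behind these papers is easy on monotone inputs, which suggests our simplest marginal corollary. We add guarantees for unknown directions, unknown breakpoints and approximate monotonicity, along with all of the results for groups.

We run a rule designed for known means on a surrogate mean, as Zhang [15] does. The surrogate comes from defensive forecasting [16] and forecast hedging [17]. Our steering step adapts the majority rule from online vector balancing [19].

Our lower bound uses the Walsh expansion of thresholds and the staircase instances of Collina, Lu, Noarov and Roth [7, 8]. Their groups reveal the mean and so force nearly truthful predictions. Our coin groups reveal nothing, and it is the possibility that the trend stops that keeps predictions near the truth. Random subsampling has been used to discourage strategic forecasts under a different error measure [18]. Lemma 10 is in the style of the pathwise martingale inequalities of [20].

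## 2 Online Multicalibration and Dynamic Ledgers

### 2.1 Protocol and Error Notion

The context space is divided into $K\le T$ known *strata*. Stratum $c$ carries a fixed, unknown distribution $\mathcal D_c$. Round $t\in[T]$ proceeds as follows.

1. Nature, knowing the entire past, picks a stratum $c_t$ and a distribution on $[0,1]$ with mean $\mu_t$. It secretly draws $y_t$ from that distribution.
2. The learner sees an independent draw $x_t\sim\mathcal D_{c_t}$.
3. The learner predicts $p_t\in[0,1]$ using fresh randomness, and then sees $y_t$.

For a finite family $\mathcal G$ of binary groups, the error is
$$\operatorname{MCerr}_{\mathcal G}=\max_{g\in\mathcal G}\sum_v\Big|\sum_{t:p_t=v}g(x_t)(y_t-v)\Big|.$$
With a single context and $\mathcal G=\{\mathbf 1\}$, this is the usual adversarial calibration game, and we write $\operatorname{CalErr}$.

In the *$k$-coin model*, the learner knows that $x_t=(c_t,\xi_t)$ with $\xi_t$ uniform on $\{\pm1\}^k$. Each group is a union of strata, possibly intersected with one set $\{\xi_i=1\}$ or $\{\xi_i=-1\}$. Outside this model, set $k=1$. Throughout, $T\ge2$, $L$ is a sufficiently large constant multiple of $\log(Tk|\mathcal G|)$, and $\widetilde O$ hides powers of $L$.

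### 2.2 Dynamic ledgers

A *ledger* serves one stratum. It has a *budget* $B\le T$, which is a power of two, and a number of *tiers* $H$. It maintains a partition of $[0,1]$ into dyadic intervals, called leaves, starting from $\{[0,1]\}$. An interval $I$ has midpoint $r_I$ and width $w_I$.

An *account* is a triple $a=(\sigma,j,I)$ with orientation $\sigma\in\{\pm1\}$ and tier $j\in[H]$. Its width is $w_a=w_I$, and its value is
$$v_a=r_I+2\sigma w_I.$$
Each round is charged to one account $a_t$, either as a *loan* or as a *repayment*. The account keeps a balance and, in the coin model, a vector of coin balances:
$$b_a=\sum_{t:a_t=a}\sigma(y_t-v_a),\qquad V_a=\sum_{t:a_t=a}\sigma(y_t-v_a)\,\xi_t .$$
Note that $|y_t-v_a|\le 5/2$.

A leaf of width $w>1/B$ splits in two once its accounts have received $B/w$ loans in total. Those accounts remain available for repayments. Leaves of width $1/B$ never split.

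A loan is *open* as long as its account's balance has been negative at the end of every round since the loan, including the round of the loan itself. The *exposure* $Q^\sigma$ is the total width of the open loans with orientation $\sigma$ and width greater than $1/B$. Its running maximum is $\bar Q^\sigma$.

### 2.3 The general algorithm

**Algorithm 1: one round of a ledger.**

1. Choose the orientation $\sigma$ with the smaller $\bar Q^\sigma$.
2. Draw a surrogate mean $z_t$ by Lemma 1. Let $I_t$ be the leaf containing $z_t$.
3. Call an account $a$ of orientation $\sigma$ *due* if $b_a<0$ and $\sigma(z_t-v_a)\ge48\max\{w_a,w_{I_t}\}$. Let $j_t$ be the highest tier containing a due account, and let $a^*$ be such an account. If none is due, set $j_t=0$.
4. Charge the round as follows.
   - If $j_t=0$, make a loan to $(\sigma,1,I_t)$.
   - If $j_t=H$, make a repayment to $a^*$.
   - Otherwise *steer*. Let $s\in\{\pm1\}^k$ be the sign vector of $V_{a^*}$. With probability $\frac14(1-\operatorname{sgn}\langle s,\xi_t\rangle)$, make a repayment to $a^*$. With the remaining probability, make a loan to $(\sigma,j_t+1,I_t)$.
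5. Predict $v_{a_t}$ clipped to $[0,1]$. Observe $y_t$, update the balances, and apply the split rule.

Here $\operatorname{sgn}0=0$. All ties, including zero coordinates of $V_{a^*}$, are broken by fixed rules. Define the *gap* $\delta_t=\sigma(z_t-v_{a_t})$. By construction,
$$\delta_t\in[-\tfrac52w_{a_t},-\tfrac32w_{a_t}]\ \text{ on loans},\qquad \delta_t\ge48\max\{w_{a_t},w_{I_t}\}\ \text{ on repayments}.\tag{1}$$

A *forecaster* with parameters $(B,H)$ runs one ledger per stratum. The full algorithm keeps a forecaster with $H=1$ for every budget; these never steer. In the coin model it also keeps one with $H=\lceil\log_2T\rceil+1$ for every budget. It combines them by a standard balancing rule: each round goes to the forecaster whose multicalibration error on its own rounds has the smallest running maximum.

It remains to choose $z_t$. Let $\omega_t$ denote the randomness used after $z_t$, namely $\xi_t$ and the steering draw. A *test* is a sequence of functions $X_t(z,\omega,y)\in[-1,1]$, affine in $y$ and determined by the past and $c_t$. For every $z$, it must satisfy
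$$\mathbb E[X_t+X_t^2]\le0\quad\text{when }y\sim\operatorname{Bernoulli}(z)\text{ is independent of }\omega.\tag{2}$$

**Lemma 1 (Hedging).** Given $N$ tests, the learner can draw each $z_t\in\{0,1/T,\dots,1\}$, using only the past and $c_t$, so that the following holds with probability at least $1-1/(3T)$. For every test and every interval $S$ of rounds,
$$\sum_{t\in S}X_t(z_t,\omega_t,y_t)\le\log(46NT^2).$$

Appendix A proves the lemma and lists the tests we use. The full algorithm performs polynomially many real operations in $T$, $k$ and $|\mathcal G|$.

## 3 Why the Algorithm Works: One Increasing Trend

This section is informal, ignores logarithms, and is not used in the proofs. Take $K=1$ and $\sigma=+1$.

**Step 1: Drift confines the noise.** Loans push a balance down and repayments push it back up, at rate at least $w$. Beyond its open loans, an account therefore holds only about $1/w$. Creating a leaf of width $w$ takes about $B/w$ rounds, so these amounts sum to $T/B$.

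**Step 2: Few loans stay open.** A debt becomes due when the mean passes it. To leave many accounts of one width in debt, the mean would have to visit them in decreasing order. An increasing mean thus leaves total debt about $B$, and $B=\sqrt T$ gives error $\sqrt T$.

**Step 3: Groups bring the noise back.** A zero balance says little about a random half of an account's rounds. The tree has about $\sqrt{T/B}$ values, so a random group sees noise $T^{3/4}B^{-1/4}$. Balancing this against $B$ gives $T^{3/5}$.

**Step 4: A few groups can be steered.** The majority rule moves all $k$ coin balances toward zero, each at rate $w/\sqrt k$. The term $T/B$ becomes $\sqrt k\,T/B$, and balancing gives $k^{1/4}\sqrt T$.

## 4 A Monotone Complexity Measure

**Definition 1 (Monotone segmentation cost).** A *segmentation* $\mathcal P$ divides the rounds of each stratum into nonempty blocks of consecutive rounds of that stratum. For a block $S$, let
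$$\mathsf R_S=\min_f\sum_{t\in S}|\mu_t-f_t|,$$
where $f$ ranges over real sequences that are nondecreasing or nonincreasing on $S$. Set
$$\mathsf M=|\mathcal P|,\qquad \mathsf A=\sum_{S\in\mathcal P}\sqrt{\mathsf R_S}.$$

Both quantities are at most $T$. In the marginal case, restricting $f$ to constants gives the segmented cost of [1], up to an additive $1$ in $\mathsf M$.

**Example 1.** Let $\mu_t=t/T$. With constant $f$, a block of length $m$ has residual $\lfloor m^2/4\rfloor/T$. Every segmentation then has $\mathsf M=\Omega(T)$ or $\mathsf A=\Omega(\sqrt T)$. With monotone $f$, a single block gives $\mathsf M=1$ and $\mathsf A=0$.

## 5 Main Theorem and Corollaries

**Theorem 1 (Multicalibration under trends).** With probability at least $1-1/T$, the algorithm satisfies the following for all segmentations simultaneously.

**(a)** If every group is a union of strata, and in particular for marginal calibration,
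$$\operatorname{MCerr}_{\mathcal G}\le\widetilde O\big(\sqrt{T\mathsf M}+T^{1/3}\mathsf A^{2/3}\big).$$

**(b)** For an arbitrary finite $\mathcal G$, if $\mathsf M\le T^{1/3}$ and $\mathsf A\le\sqrt T$,
$$\operatorname{MCerr}_{\mathcal G}\le\widetilde O\big(T^{3/5}\mathsf M^{1/5}+T^{1/2}\mathsf A^{1/3}\big).$$

**(c)** In the $k$-coin model,
$$\operatorname{MCerr}_{\mathcal G}\le\widetilde O\big(k^{1/4}\sqrt{T\mathsf M}+k^{1/6}T^{1/3}\mathsf A^{2/3}\big).$$

The restriction in (b) only excludes cases where the expression exceeds $T^{2/3}$. Table 1 summarizes the case $K=1$.

| Means | Groups (polynomially many) | Error | Source |
|---|---|---|---|
| Constant | Any | $\widetilde O(\sqrt T)$ | [1] |
| Monotone | None | $\widetilde\Theta(\sqrt T)$ | Corollary 1, Lemma 9 |
| $J$ monotone pieces | None | $\widetilde O(\sqrt{JT})$ | Corollary 1 |
| Monotone | $k$ coins | $\widetilde\Theta(\min\{k^{1/4}\sqrt T,T^{3/5}\})$ | Corollary 3, Theorem 2 |
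| Monotone | Any, i.i.d. and independent of outcomes | $\widetilde O(T^{3/5})$, tight | Corollary 3, Theorem 2 |
| Monotone | Time-dependent | $\widetilde\Theta(T^{2/3})$ | [6–8], Remark 1 |

*Table 1: The cost of a trend under different kinds of groups.*

**Corollary 1 (Piecewise-monotone marginal calibration).** If the means have $J$ monotone pieces, then $\operatorname{CalErr}\le\widetilde O(\sqrt{JT})$ with probability at least $1-1/T$.

This beats the worst-case rate $T^{\gamma^*}$ whenever $J\le T^{0.16}$. Convex, unimodal and fixed-degree polynomial means all have error $\widetilde O(\sqrt T)$.

**Corollary 2 (Smooth marginal calibration).** Let $\mu_t=q(t/T)$, where $q$ is a fixed function with bounded $r$-th derivative. Then $\operatorname{CalErr}\le\widetilde O(T^{(r+1)/(2r+1)})$ with probability at least $1-1/T$.

Since $4/7<\gamma^*$, three derivatives already make calibration polynomially easier than the worst case.

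**Corollary 3 (One trend per stratum).** Suppose the means are monotone within each stratum and $K\le T^{1/3}$. Then $\mathbb E\operatorname{MCerr}_{\mathcal G}\le\widetilde O(K^{1/5}T^{3/5})$. In the $k$-coin model,
$$\mathbb E\operatorname{MCerr}_{\mathcal G}\le\widetilde O\big(\min\{k^{1/4}\sqrt{KT},\ K^{1/5}T^{3/5}\}\big).$$

Section 7 shows that Corollary 3 is tight. We do not claim that the residual terms in Theorem 1 are tight.

## 6 Proof of the Main Theorem

**Proof Overview.** We first bound the balances by the exposure. We then show that open loans form a staircase running against the trend, which bounds the exposure. Next we bound the coin balances. Finally we choose the budget.

Let $\kappa=\mathbb E|\xi_1+\dots+\xi_k|/k$. By Khintchine's inequality, $(3k)^{-1/2}\le\kappa\le1$. Within a ledger, let $\Lambda_j$ be the total width of the tier-$j$ loans made so far, and let $\Pi_j$ be the total gap of the tier-$j$ repayments.

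**Lemma 2 (Good event).** With probability at least $1-2/(3T)$, the following hold for every ledger, account $a$, coordinate $i$ and interval $S$ of rounds.

- **(E1)** Let $F$ be the set of loans to $a$ in $S$, or the set of repayments to $a$ in $S$. Let $\zeta_t$ be $y_t-z_t$, or $y_t-\mu_t$, or (in the coin model) $\xi_{t,i}(y_t-z_t)$. Then
$$\Big|\sum_{t\in F}\zeta_t\Big|\le w_a|F|/2+2L/w_a.$$
- **(E2)** Let $a$ have tier below $H$, and let $\epsilon\in\{\pm1\}$. If $\epsilon V_{a,i}>0$ at the start of every round of $S$, then $\epsilon V_{a,i}+\frac\kappa2b_a$ grows by at most $128L/(\kappa w_a)$ over $S$.
- **(E3)** At all times, $\Lambda_{j+1}\le\Pi_j/12+20L$ for $1\le j<H$.

The proof is in Appendix A, and we condition on this event from now on. Sections 6.1–6.3 concern one ledger at an arbitrary time, after it has handled $n\ge1$ rounds.

Let $W=\sum_a1/w_a$, summed over the accounts whose interval has ever been a leaf. A split interval of width $w$ used $B/w$ rounds, and its children have total inverse width $4/w$. Hence
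$$W\le2H(1+4n/B).\tag{3}$$

### 6.1 From Open Loans to Balances

**Lemma 3 (Balances).** Every account satisfies $b_a\le5L/w_a$. Moreover,
$$\sum_a|b_a|\le3(Q^++Q^-)+3n/B+5LW.$$

*Proof.* Write $w=w_a$. A round charged to $a$ changes $b_a$ by $\sigma(y_t-z_t)+\delta_t$. By (1) and (E1), in any interval of rounds:

- $m$ loans contribute between $-3wm-2L/w$ and $2L/w$;
- the repayments contribute at least half their total gap, minus $2L/w$.

A repayment starts from a negative balance, so it leaves $b_a\le5/2$. Only loans follow the last repayment, so $b_a\le5/2+2L/w\le5L/w$.

For the lower bound, start from the last time $b_a$ was nonnegative. All later loans to $a$ are open. If there are $m$ of them, then $b_a\ge-3wm-4L/w$. Now sum over accounts, noting that loans of width $1/B$ have total width at most $n/B$. ∎

### 6.2 Controlling Exposure From Monotone Structure

**Lemma 4 (Staircase).** Let $S$ be a block of consecutive rounds of the ledger. Let $\sigma f$ be nondecreasing on $S$, and put $R=\sum_{t\in S}|\mu_t-f_t|$. At any time in $S$, the loans made during $S$ contribute $\widetilde O(B+\sqrt{BR})$ to $Q^\sigma$.

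*Proof.* By symmetry take $\sigma=+1$. Fix a tier $j$, a width $w>1/B$, and a residue class modulo $51$ of the positions of the width-$w$ intervals. There are $\widetilde O(1)$ such choices, so it suffices to treat one.

List the accounts of this class that hold open loans from $S$, in decreasing order of midpoint: $r_1>\dots>r_m$. Consecutive midpoints differ by at least $51w$. Let $F_i$ be the set of these open loans at the $i$-th account. It consists of all loans to that account in some interval of rounds, so (E1) applies to it. The split rule gives $w|F_i|\le B$.

We claim that for $i<i'$, every round of $F_i$ precedes every round of $F_{i'}$. Otherwise some $t\in F_i$ comes after a loan in $F_{i'}$. That loan is still open, so account $i'$ has negative balance at the start of round $t$. Also $w_{I_t}=w$, and
$$z_t-(r_{i'}+2w)\ge(51-\tfrac52)w\ge48w.$$
Account $i'$ is therefore due, and $j_t\ge j$. But a tier-$j$ loan requires $j_t=j-1$. This proves the claim.

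Since $f$ is nondecreasing, for $i<i'$, $t\in F_i$ and $t'\in F_{i'}$ we get
$$f_{t'}-r_{i'}\ge f_t-r_i+51(i'-i)w.$$
Let $i_0$ be the first index for which some $t\in F_{i_0}$ has $f_t\ge r_{i_0}$, with $i_0=m+1$ if there is none.

Suppose $d=|i-i_0|\ge2$. On $F_i$, the difference $f_t-r_i$ has a fixed sign and magnitude at least $51(d-1)w$. Also $|z_t-r_i|\le w/2$. Two applications of (E1) give
$$\Big|\sum_{t\in F_i}(\mu_t-z_t)\Big|\le w|F_i|+4L/w.$$
Put $R_i=\sum_{t\in F_i}|\mu_t-f_t|$. Then $(51(d-1)-\frac32)w|F_i|\le R_i+4L/w$, and so
$$w|F_i|\le(R_i+4LB)/d.$$

Use this bound when $d>d_0:=1+\lfloor\sqrt{R/B}\rfloor$, and use $w|F_i|\le B$ otherwise. The result is
$$\sum_iw|F_i|\le(2d_0+1)B+R/d_0+O(LB\log T)=\widetilde O(B+\sqrt{BR}).\qquad∎$$

**Lemma 5 (Exposure).** For every division of the ledger's rounds into consecutive blocks $S$,
$$\max\{\bar Q^+,\bar Q^-\}\le\sum_S\widetilde O(B+\sqrt{B\mathsf R_S}).$$

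*Proof.* A round can raise only the smaller of $\bar Q^+$ and $\bar Q^-$, and by at most $1$. So the two always differ by at most $1$.

On a block $S$, let $\sigma$ be the direction of the best monotone fit. The contribution of earlier loans to $Q^\sigma$ can only fall during $S$. By Lemma 4, $\bar Q^\sigma$ grows by $\widetilde O(B+\sqrt{B\mathsf R_S})$ over $S$. The larger of the two running maxima grows by at most $1$ more. Sum over the blocks. ∎

### 6.3 Controlling Coin Balances by Steering

Steering one account tilts the rounds passed to the next tier. The tiers shrink geometrically, so the last tier, which does not steer, carries little error.

**Lemma 6 (Coin balances).** If $H=\lceil\log_2T\rceil+1$, then for every coordinate $i$,
$$\sum_a|V_{a,i}|\le\sum_a|b_a|+O(\sqrt k\,LW).$$

*Proof.* Let $a$ have tier below $H$, and suppose $\epsilon V_{a,i}>0$. Consider the last round that began with $\epsilon V_{a,i}\le0$. It ended with $\epsilon V_{a,i}\le5/2$ and, by Lemma 3, with $b_a\le5L/w_a$. Applying (E2) to the later rounds gives
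$$|V_{a,i}|\le\tfrac\kappa2|b_a|+O\big(L/(\kappa w_a)\big).$$

For the last tier, combine the two bullets in the proof of Lemma 3 with $b_a\le5L/w_a$. Summing over the accounts of tier $j$ gives
$$\Pi_j\le6\Lambda_j+18LW.$$
By (E3), $\Lambda_{j+1}\le\Lambda_j/2+22LW$. Since $\Lambda_1\le T$, both $\Lambda_H$ and $\Pi_H$ are $O(LW)$.

Every round charged to $a$ has $|\delta_t|\ge w_a$. Applying (E1) to its loans and its repayments therefore gives
$$|V_{a,i}|\le\tfrac32\sum_{t:a_t=a}|\delta_t|+4L/w_a.$$
The sum of this over tier $H$ is $O(\Lambda_H+\Pi_H+LW)=O(LW)$. ∎

### 6.4 Completing the Proof

*Proof of Theorem 1.* A round changes a forecaster's error by at most $1$. The running maxima of the $O(\log T)$ forecasters therefore stay within $1$ of each other. The total error is at most the sum of their errors. So it suffices to bound the error of one suitable forecaster at all times.

We may analyze unclipped values. If $v\notin[0,1]$, the terms $g(x_t)(y_t-v)$ share a sign and clipping shrinks each of them. Merging values cannot increase the error.

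Restricting a segmentation to a forecaster's own rounds increases neither $\mathsf M$ nor $\mathsf A$. At most $\mathsf M$ strata occur. Sum Lemmas 3 and 5 over the forecaster's ledgers and use (3). At all times,
$$\Sigma:=\sum_{\text{ledgers}}\sum_a|b_a|\le\widetilde O\big(T/B+\mathsf MB+\mathsf A\sqrt B\big).\tag{4}$$
Each budget named below lies in $[1,T]$ and is rounded down to a power of two.

**(a)** A union of strata has error at most $\Sigma$. Take $H=1$ and $B=\min\{\sqrt{T/\mathsf M},(T/\mathsf A)^{2/3}\}$.

**(b)** Take $H=1$, so that the prediction depends on $x_t$ only through $c_t$. Let $\gamma_{g,c}=\mathbb E_{\mathcal D_c}g$, and write
$$g(x_t)=\gamma_{g,c_t}+(g(x_t)-\gamma_{g,c_t}).$$
The first part contributes at most $\Sigma$ to the error.

For each value $v$, the second part gives a martingale with increments bounded by $5/2$. By Azuma's inequality, its sum over the first $m$ uses of $v$ is $O(\sqrt{mL})$. A union bound makes this hold for all $B,g,v,m$ with probability at least $1-1/(3T)$.

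Across all strata, at most $\min\{1/w,4Tw/B\}$ distinct intervals of width $w<1$ are ever leaves, because each parent used $B/(2w)$ rounds. Summing over dyadic $w$, the forecaster uses $O(\sqrt{T/B})$ values. By Cauchy–Schwarz, its error is at most
$$\Sigma+\widetilde O(T^{3/4}B^{-1/4}).$$
Take $B=\min\{T^{3/5}\mathsf M^{-4/5},T\mathsf A^{-4/3}\}$. This is at least $T^{1/3}$, so $T/B=O(T^{3/4}B^{-1/4})$, and (4) gives the claim.

**(c)** If $\sqrt k\,\mathsf M>T$, the bound exceeds $T$ and is trivial. Otherwise take $H=\lceil\log_2T\rceil+1$. Since $\mathbf 1[\xi_i=\pm1]=(1\pm\xi_i)/2$, Lemma 6, (3) and (4) bound the error by
$$\widetilde O\big(\sqrt k\,(\mathsf M+T/B)+\mathsf MB+\mathsf A\sqrt B\big).$$
Here $\sqrt k\,\mathsf M\le k^{1/4}\sqrt{T\mathsf M}$. Take $B=\min\{k^{1/4}\sqrt{T/\mathsf M},(\sqrt k\,T/\mathsf A)^{2/3}\}$. ∎

*Proof of Corollaries 1–3.* Corollary 1 has $\mathsf M=J$ and $\mathsf A=0$. Corollary 3 has $\mathsf M\le K$ and $\mathsf A=0$, and the failure event adds at most $1$ to the expectation.

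For Corollary 2, cut time into $J=\lceil T^{1/(2r+1)}\rceil$ equal pieces. On each piece, the Taylor polynomial of degree $r-1$ has error $O(J^{-r})$ and at most $r$ monotone runs. Thus $\mathsf M\le rJ$, and Cauchy–Schwarz gives $\mathsf A=O(\sqrt{TJ^{1-r}})$. Apply part (a). ∎

## 7 Tightness of the Dependence on Groups and Strata

### 7.1 The Stopped-Ramp Instance

Let $K\le T^{1/3}$ be a power of two. Put $n=\lceil T/K\rceil\le2T/K$ and $\ell=2(1+\log_2K)$. Strata arrive in rotation, so that $t=(i_t-1)K+c_t$ with $i_t\in[n]$.

The family $\mathcal G_{K,k}$ contains the coin groups $(1\pm\xi_i)/2$. It also contains $(1\pm\chi(c))/2$ for every Walsh character $\chi$ on $[K]$, and hence the all-ones group.

For a slope $0<s\le1/(4T)$, define
$$u_{c,i}=\tfrac14+s\big((c-1)n+i\big)\in[\tfrac14,\tfrac34].$$
In instance $\tau\in[n]$, outcomes are independent Bernoulli variables with means $\mu_t=u_{c_t,\min\{i_t,\tau\}}$. Each stratum climbs until step $\tau$ and then stops. We call instance $n$ the *full ramp*.

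### 7.2 Limits on Cancellation

The first lemma limits how far predictions can stray from a trend that may stop. The second shows that cancelling the noise of $k$ coins requires straying far. Write $\Delta=\mathbb E\sum_t|p_t-\mu_t|$.

**Lemma 7.** If a learner has expected error at most $E$ on all $n$ instances, then on the full ramp
$$\Delta\le3\ell E+3T\sqrt{s\ell E/K}.$$

**Lemma 8.** On the full ramp, let $\Delta_0\ge\Delta$ be positive, and put $m=\lceil8\Delta_0/(sT)\rceil$. Then
$$2\,\mathbb E\operatorname{MCerr}_{\mathcal G_{K,k}}\ge\frac{3T}{64\sqrt m}-2\Delta_0\sqrt{\frac{\log T}k}-2.$$

For small $k$ we use a stationary bound that is known up to logarithms [1, 7, 8]. We include a short proof for completeness.

**Lemma 9.** Every learner has expected error at least $\sqrt{KT}/(96\ell)$ on some instance whose Bernoulli means are constant within each stratum and increasing in $c$. This holds already for the Walsh groups alone.

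### 7.3 Tightness of the Error Rate

**Theorem 2.** There is a universal $c_0>0$ such that the following holds for all $k\ge1$ and all powers of two $K\le T^{1/3}$. For every learner, there are fixed Bernoulli means, nondecreasing within each stratum, for which
$$\mathbb E\operatorname{MCerr}_{\mathcal G_{K,k}}\ge\frac{c_0}{\log^{3/2}(2K)}\min\Big\{\Big(\frac k{\log T}\Big)^{1/4}\sqrt{KT},\ K^{1/5}T^{3/5}\Big\}.$$

Appendix B contains the proofs. Together with Corollary 3, for $k$ at most polynomial in $T$, the minimax error for $\mathcal G_{K,k}$ under monotone trends is
$$\widetilde\Theta\big(\min\{k^{1/4}\sqrt{KT},\ K^{1/5}T^{3/5}\}\big).$$
For $K=1$ and $k\ge T^{2/5}\log T$, the lower bound is $\Omega(T^{3/5})$ with no logarithmic loss.

**Remark 1.** The proof of Lemma 9 does not use the order of the rounds. Present its strata one after another, with $K\asymp T^{1/3}$. The means then form a single nondecreasing sequence, and the error is $\Omega(T^{2/3}/\log T)$. So monotonicity gives no polynomial gain if group membership may depend on time.

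Two questions remain open: whether the $k^{1/4}$ upper bound extends from coins to arbitrary families of $k$ groups, and whether the strata can be unknown, as the scores are in [1].

## References

[1] Z. Huang, J. Morgenstern, A. Roth, C. J. Zhang. Instance-adaptive online multicalibration. arXiv:2605.09273, 2026.

[2] J. Liu, H. Luo, L. J. Ratliff. Adaptive calibration in non-stationary environments. arXiv:2605.11490, 2026.

[3] Z. Huang, J. Morgenstern, A. Roth, C. J. Zhang. Instance-adaptive online multiclass multicalibration. arXiv:2610.15954, 2026.

[4] D. Foster, R. Vohra. Asymptotic calibration. *Biometrika*, 1998.

[5] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.

[6] G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. ICML, 2025.

[7] N. Collina, J. Lu, G. Noarov, A. Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.

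[8] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

[9] M. Qiao, G. Valiant. Stronger calibration lower bounds via sidestepping. STOC, 2021.

[10] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, P. Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. STOC, 2025.

[11] E. Dai, M. Fishelson. Explicit asymptotic bounds for sequential calibration beyond $T^{2/3}$. arXiv:2610.07623, 2026.

[12] Narrowing the sequential calibration gap from both sides. arXiv:2612.20611, 2026.

[13] Z. Zou. The exponent of sequential calibration against adaptive and oblivious adversaries. arXiv:2612.26869, 2026.

[14] G. Noarov. Optimal sequential calibration. arXiv:2612.31356, 2026.

[15] Z. Zhang. Efficient sequential calibration with $O(T^{2/3-\epsilon})$ error bound. arXiv:2607.12928, 2026.

[16] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

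[17] D. Foster, S. Hart. Forecast hedging and calibration. *Journal of Political Economy*, 2021.

[18] N. Haghtalab, M. Qiao, K. Yang, E. Zhao. Truthfulness of calibration measures. NeurIPS, 2024.

[19] N. Bansal, J. Spencer. On-line balancing of random inputs. *Random Structures & Algorithms*, 2020.

[20] M. Beiglböck, P. Siorpaes. Pathwise versions of the Burkholder–Davis–Gundy inequality. *Bernoulli*, 2015.

## Appendix A: Hedging and Concentration

### A.1 Hedging (Lemma 1)

For each test $X$ and start time $t_0\in[T]$, keep the capital $\exp(\sum_{u=t_0}^tX_u)$, which equals $1$ for $t<t_0$. Let $Z_t$ be the total capital, so that $Z_0=NT$.

At round $t$, define
$$h_X(z)=\mathbb E_\omega\big[e^{X_t(z,\omega,1)}-e^{X_t(z,\omega,0)}\big].$$
Convexity in $y$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$, and (2) give
$$\mathbb E_\omega e^{X_t(z,\omega,y)}\le1+h_X(z)(y-z).$$
Let $h$ be the sum of the $h_X$, weighted by the current capitals with $t_0\le t$. Then $|h|\le eZ_{t-1}$.

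If $h(0)\le0$, take $z_t=0$. Otherwise, if $h(1)\ge0$, take $z_t=1$. In the remaining case $h$ changes sign between two adjacent grid points, and we mix them so that $\mathbb Eh(z_t)=0$. In all cases,
$$\mathbb E[h(z_t)(y-z_t)]\le eZ_{t-1}/T\qquad\text{for every }y\in[0,1].$$
Thus $Z_t/(1+e/T)^t$ is a nonnegative supermartingale. By Ville's inequality, $\max_tZ_t\le3e^eNT^2\le46NT^2$ with probability at least $1-1/(3T)$. Each capital is at most $Z_t$, which proves the lemma. ∎

### A.2 The Good Event (Lemma 2)

We list the tests. Each is zero on rounds that its ledger does not handle. There are polynomially many, so Lemma 1 bounds all of their interval sums by $L$.

**(E1).** Let $\eta=w_a/2$. Take $X_t=\pm\eta\zeta_t-\eta^2$ if the round is a loan to $a$, and $X_t=0$ otherwise. Define a second such test for repayments.

For $\zeta_t=y-z$ or $\xi_i(y-z)$, condition on $\omega$. Under (2), $\zeta_t$ has mean zero and variance at most $1/4$. When the test is active,
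$$\mathbb E[X_t+X_t^2]\le-\eta^2+\eta^2/4+\eta^4\le0.$$
The bound $\sum_{t\in S}X_t\le L$ is then (E1).

For $\zeta_t=y_t-\mu_t$, no hedging is needed. The same calculation holds under the true law of $y_t$, so $\exp(\sum X_t)$ is a supermartingale. Markov's inequality and a union bound give (E1), with total failure probability at most $1/(3T)$.

**(E2).** Let $\eta=\kappa w_a/128$, and take
$$X_t=\eta\,\mathbf 1[\epsilon V_{a,i}>0]\,\mathbf 1[a_t=a]\,(\epsilon\xi_i+\kappa/2)\,\sigma(y-v_a),$$
with $V_a$ evaluated at the start of the round. Then $|X_t|\le4\eta$.

Fix $z$, and suppose that $\epsilon V_{a,i}>0$ and that $a$ can be charged. Otherwise $X_t=0$. Under (2), $\mathbb EX_t=\eta\delta\theta$, where
$$\delta=\sigma(z-v_a),\qquad\theta=\mathbb E\big[\mathbf 1[a_t=a](\epsilon\xi_i+\kappa/2)\big].$$
By symmetry, $\mathbb E\operatorname{sgn}\langle s,\xi\rangle=0$ and $\mathbb E[\xi_i\operatorname{sgn}\langle s,\xi\rangle]=\kappa s_i$. There are three cases.

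- For a loan without steering, $\theta=\kappa/2$ and $\delta\le-w_a$.
- For a loan during steering, $\theta=\epsilon s_i\kappa/4+3\kappa/8\ge\kappa/8$ and $\delta\le-w_a$.
- For a repayment during steering, $s_i=\epsilon$. Hence $\theta=-\kappa/4+\kappa/8=-\kappa/8$ and $\delta\ge w_a$.

In each case $\mathbb EX_t\le-\eta\kappa w_a/8=-16\eta^2$, so (2) holds. Dividing $\sum_{t\in S}X_t\le L$ by $\eta$ gives (E2).

**(E3).** On rounds with $j_t=j$, take $X_t=w/20$ for a loan and $X_t=-4w/20$ for a repayment, where $w=w_{I_t}$. On other rounds take $X_t=0$. A repayment has probability $1/4$, so $\mathbb EX_t=-w/80$ and $\mathbb EX_t^2\le w/80$.

All tier-$(j+1)$ loans and all tier-$j$ repayments occur on these rounds. Since $w_{I_t}\le\delta_t/48$ on repayments, the bound $\sum X_t\le L$ gives (E3).

Each test depends on $\omega$ only through the chosen action and one coin. Their joint law is explicit in terms of $\kappa$, so the functions $h_X$ can be computed efficiently. ∎

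## Appendix B: Proofs for Tightness

We first record a consequence of the Walsh expansion used in [7]. For any assignment of a prefix $C(v)$ of $[K]$ to each value $v$,
$$\sum_v\Big|\sum_{t:p_t=v}\mathbf 1[c_t\in C(v)](y_t-v)\Big|\le\ell\operatorname{MCerr}_{\mathcal G_{K,k}}.\tag{5}$$
Indeed, a prefix is a disjoint union of dyadic intervals, at most one of each length. The indicator of any dyadic interval of length $K/2^j$ is a signed average of the same $2^j$ characters. Each character is a difference of two groups. So each of the $1+\log_2K$ lengths contributes at most $2\operatorname{MCerr}_{\mathcal G_{K,k}}$.

### B.1 Proof of Lemma 7

In instance $\tau$, apply (5) to the prefixes $C(v)=\{c:u_{c,\tau}<v\}$. In expectation we may replace $y_t$ by $\mu_t$, which gives
$$\mathbb E\sum_t\mathbf 1[p_t>u_{c_t,\tau}](p_t-\mu_t)\le\ell E.$$
Every term is nonnegative. Keep only the rounds with $i_t\le\tau$, whose law is the same as on the full ramp. With $d_t=(p_t-\mu_t)_+$, the full ramp therefore satisfies
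$$\mathbb E\sum_{t:i_t\le\tau}\mathbf 1[p_t>u_{c_t,\tau}]\,d_t\le\ell E\qquad\text{for every }\tau\in[n].\tag{6}$$

Taking $\tau=n$, the rounds with $p_t>u_{c_t,n}$ contribute at most $\ell E$ to $\mathbb E\sum_td_t$.

Every other round is counted in (6) for at least $d_t/s$ values of $\tau$. Summing (6) over $\tau$ shows that these rounds satisfy $\mathbb E\sum d_t^2\le sn\ell E$. By Cauchy–Schwarz,
$$\mathbb E\sum_td_t\le\ell E+\sqrt{Tsn\ell E}.$$

Finally, $|p_t-\mu_t|=2d_t-(p_t-\mu_t)$, and the all-ones group gives $|\mathbb E\sum_t(p_t-\mu_t)|\le E$. The lemma follows from $n\le2T/K$. ∎

### B.2 Proof of Lemma 8

**Lemma 10.** Let $\lambda>0$. For real numbers $a_1,\dots,a_N$, there are $\theta_j\in[-1,1]$, depending only on $\lambda$ and $a_1,\dots,a_{j-1}$, such that $\theta_1=0$ and
$$\Big|\sum_ja_j\Big|\ge\sum_j\theta_ja_j+\frac1{2\lambda}\min\Big\{\sum_ja_j^2,\ \lambda^2\Big\}.$$

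*Proof.* Let $Y_j$ be the partial sums, and let $\nu$ be the first index with $|Y_\nu|>\lambda$. Set $\theta_j=Y_{j-1}/\lambda$ for $j\le\nu$, and $\theta_j=\operatorname{sgn}Y_\nu$ afterwards.

If there is no such index, then
$$\sum_j\theta_ja_j=\frac{Y_N^2-\sum_ja_j^2}{2\lambda}\le|Y_N|-\frac{\sum_ja_j^2}{2\lambda}.$$

Otherwise $|a_\nu|\ge|Y_\nu|-\lambda>0$. The terms up to $\nu$ sum to at most
$$(Y_\nu^2-a_\nu^2)/(2\lambda)\le|Y_\nu|-\lambda/2.$$
The later terms sum to at most $|Y_N|-|Y_\nu|$. Adding the two bounds finishes the proof. ∎

*Proof of Lemma 8.* For each value $v$ and coordinate $i$, apply Lemma 10 with $\lambda=\sqrt m$ to the terms $\xi_{t,i}(y_t-v)$ on the rounds with $p_t=v$. This produces vectors $\theta_t(v)\in[-1,1]^k$. They are determined before round $t$ and vanish for values not yet used. Sum over $v$ and average over $i$:
$$2\operatorname{MCerr}_{\mathcal G_{K,k}}\ge\sum_t\frac{\langle\theta_t(p_t),\xi_t\rangle}k(y_t-p_t)+\frac1{2\sqrt m}\sum_v\min\Big\{\sum_{t:p_t=v}(y_t-v)^2,\ m\Big\}.$$

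**The first sum.** In expectation, replace $y_t$ by $\mu_t$. The learner chooses $p_t$ after seeing $\xi_t$, but fewer than $T$ of the vectors $\theta_t(v)$ are nonzero. By Hoeffding's inequality and a union bound,
$$\max_v|\langle\theta_t(v),\xi_t\rangle|\le2\sqrt{k\log T}$$
except with probability $2/T$. Each term of the sum has magnitude at most $1$. Its expectation is therefore at least $-2\Delta_0\sqrt{\log T/k}-2$.

**The second sum.** Call a round *early* if it is among the first $m$ uses of its value. The sum of minima is at least the sum of $(y_t-p_t)^2$ over early rounds. Earliness is determined before $y_t$ is seen, and $\operatorname{Var}(y_t)\ge3/16$. It thus suffices to show that at least $T/2$ rounds are early in expectation.

The means of the full ramp are distinct points of a lattice with spacing $s$. A value used $n_v>m$ times therefore satisfies
$$\sum_{t:p_t=v}|v-\mu_t|\ge s\lfloor n_v^2/4\rfloor\ge smn_v/4.$$
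So the expected number of rounds that are not early is at most $4\Delta_0/(sm)\le T/2$. ∎

### B.3 Proof of Lemma 9

Let $\varepsilon=\frac18\sqrt{K/T}$, which is at most $1/(8K)$. For $\beta\in\{0,1\}^K$, give stratum $c$ the mean
$$q_c=\tfrac14+\tfrac c{4K}+\beta_c\varepsilon.$$
These means increase with $c$. If the expected error is at most $E$, then (5) with $C(v)=\{c:q_c<v\}$, together with the all-ones group, gives $\Delta\le3\ell E$.

Flipping one bit of $\beta$ changes the law of the transcript by KL divergence at most $16n\varepsilon^2/3\le1/6$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence the two values of $\mathbb E|p_t-\mu_t|$ obtained by flipping $\beta_{c_t}$ sum to at least $\varepsilon/2$. Averaging over $\beta$, some instance has $\Delta\ge T\varepsilon/4=\sqrt{KT}/32$. On that instance $E\ge\sqrt{KT}/(96\ell)$. ∎

### B.4 Proof of Theorem 2

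Let $\Phi$ be the minimum in the statement, and put $E=10^{-4}\Phi/\sqrt\ell$. If $E<\sqrt{KT}$, Lemma 9 gives expected error at least $E/(96\ell)$, as required.

Assume then that $E\ge\sqrt{KT}$, and set
$$s=10^{12}\,\ell E^5/(KT^4).$$
Since $\Phi\le K^{1/5}T^{3/5}$, we have $s\le1/(4T)$.

Suppose the learner has expected error at most $E$ on all the stopped ramps. Lemma 7 and $E^2\ge KT$ give
$$\Delta\le\Delta_0:=6\cdot10^6\,\ell E^3/(KT).$$
Then $8\Delta_0/(sT)=48T^2/(10^6E^2)$. Since $E\le10^{-4}T$, rounding up gives $\sqrt m\le7T/(1000E)$, and hence
$$\frac{3T}{64\sqrt m}\ge6E.$$

Since $\Phi^2\le KT\sqrt{k/\log T}$, we also have $2\Delta_0\sqrt{\log T/k}\le E$. Lemma 8 now yields $2E\ge5E-2$, which is false because $E\ge1$. So some stopped ramp forces expected error greater than $E$. ∎
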